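# No-Good Cuts Come for Free: On Compact Formulations without a Dual Big-M in Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard mixed-integer model of a linear bilevel problem needs a big-$M$ for the follower's dual variables. Tight values are hard to verify, and even they can leave the LP relaxation arbitrarily close to infeasible 0/1 points. Methods that avoid the constant may instead need exponentially many branching nodes or logical cuts. We show that the cuts of an entire branching tree fit into one compact model. Take a rational optimistic linear bilevel problem with a nonempty and bounded high-point relaxation, and a deterministic polynomial-time branching rule that depends only on the instance and the current node. We construct in polynomial time an equivalent mixed-integer linear problem with the usual binary variables and no dual big-$M$. Its LP relaxation satisfies the no-good cut of every infeasible node exactly. It also satisfies the optimality cut of every other node, with the node bound rounded to a prescribed number of bits. We further prove that every 0/1 set decided by a Boolean circuit of size $N$ has an LP relaxation of size $(NK)^{O(1)}$ that satisfies all valid inequalities cutting off at most $K$ vertices of the cube. In particular, sets with bounded notch and polynomial-size circuits have compact convex hull formulations. This was previously known for Boolean formulas. The polynomials involved have large degree.

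*2020 Mathematics Subject Classification.* 90C11, 90C33, 90C57, 68Q06.

*Key words and phrases.* Bilevel optimization, Big-$M$, No-good cuts, Extended formulations, Boolean circuits.

## 1. Introduction

In a bilevel problem, a leader decides while anticipating the optimal reaction of a follower. Such problems are strongly NP-hard even if both levels are linear [13], and they are often handed to a mixed-integer linear solver. This paper asks how strong a model for such a solver can be if it has to be built in polynomial time and without problem-specific insight.

We study the optimistic LP-LP bilevel problem

$$\min_{x,y}\ c^\top x+d^\top y\quad\text{s.t.}\quad Ax+By\ge a,\quad y\in\arg\min_{\bar y}\{f^\top\bar y: Cx+D\bar y\ge b\}\tag{1}$$

with rational data and $\ell\ge1$ lower-level constraints. Its high-point relaxation is $H:=\{(x,y):Ax+By\ge a,\ Cx+Dy\ge b\}$. By LP duality, $(x,y)\in H$ is bilevel feasible if and only if there are multipliers $\lambda$ and a *pattern* $z\in\{0,1\}^\ell$ with

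$$D^\top\lambda=f,\quad\lambda\ge0,\qquad z_i=0\Rightarrow\lambda_i=0,\qquad z_i=1\Rightarrow(Cx+Dy-b)_i=0.\tag{2}$$

Following [10], the implications are commonly written as

$$\lambda_i\le M_iz_i,\qquad(Cx+Dy-b)_i\le U_i(1-z_i).\tag{3}$$

If $H$ is bounded, valid constants $U_i$ are obtained by linear optimization. The difficulty lies in the dual constants $M_i$. A popular heuristic for choosing them can fail [22], and Kleinert, Labbé, Plein, and Schmidt [18] proved that it is coNP-complete to check whether a given bound preserves all vertices of a polyhedron. Buchheim [5] later showed that correct constants can nevertheless be computed in polynomial time, but his values are exponentially large. The LP relaxation may then contain points that are exponentially close to an infeasible pattern. This can even happen with the smallest correct $M_i$; see Example 1.

The alternatives are to branch directly on the implications in (2), as in [3] and as recommended in [18], or to generate logical cuts [6, 16]. Let $\pi\in\{0,1,*\}^\ell$ be a node of a branching tree, where $*$ marks a free variable, and put

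$$\operatorname{dist}_\pi(z):=\sum_{i:\pi_i=0}z_i+\sum_{i:\pi_i=1}(1-z_i).$$

If the node is infeasible, its *no-good cut* is valid. If it has the lower bound $\beta(\pi)\ge0$ and the objective $\psi$ is nonnegative, its *optimality cut* [19] is valid. These cuts read

$$\operatorname{dist}_\pi(z)\ge1\qquad\text{and}\qquad\psi\ge\beta(\pi)\,(1-\operatorname{dist}_\pi(z)).\tag{4}$$

They need no dual bound, but there are exponentially many of them. One thus seems forced to choose between a compact model with a big-$M$ and an exponentially large model without one.

Extended formulations are known to remove this dilemma in special cases. An explicit list of 0/1 points can be excluded at a cost polynomial in its length [1]. For a set described by a small Boolean *formula*, all no-good cuts of the excluded points are implied by a small LP. This connection goes back to Hrubeš [14] and was used in [4, 12]. Fiorini, Huynh, and Weltge [8] extended it to all inequalities of bounded notch.

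Testing a node of a bilevel problem, however, means solving an LP. For this task, small *circuits* exist but small formulas are not expected to. The gate-by-gate linearization of a circuit [24] separates accepted from rejected points, and Hrubeš [15] relates circuit size to the weakened cuts $\operatorname{dist}_\pi(z)\ge\varepsilon$. Since errors can double at each layer of gates, the linearization only guarantees an exponentially small $\varepsilon$. The big-$M$ reappears as $1/\varepsilon$.

We prove that $\varepsilon=1$ is attainable in polynomial size for all circuits. Section 2 constructs a relaxation that loses only a constant factor, whatever the depth of the circuit. Section 3 removes this loss. It yields all no-good cuts of a succinctly described tree (Theorem 2) and all valid inequalities that cut off few 0/1 points (Theorem 3). To our knowledge, neither result was known. Section 4 derives a compact reformulation of (1), for nonempty and bounded $H$, whose LP relaxation satisfies (4) at every node of the tree, up to rounding of the bounds $\beta(\pi)$.

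Several ingredients are borrowed. Finding the first difference of two strings by hashing is a classical protocol [7, 21]. The hash functions are multivariate polynomials, as in interactive proofs [9]. No-signaling proofs [17] use such encodings to obtain relaxations of quasi-polynomial size that track a computation. We also use disjunctive programming [2], one round of lifting [20, 23], and hashing modulo primes [11]. The two main new steps are a symmetry argument that makes a constant hashing error sufficient, and the passage from approximate to exact cuts.

## 2. Excluding All Rejecting Leaves up to a Constant Factor

A *formulation* of a polytope $P$ is a rational linear system, with all variables explicitly bounded to $[0,1]$, whose solution set has $P$ as a coordinate projection. Multiplying its right-hand side by a variable $\mu\in[0,1]$ expresses the condition $\xi\in\mu P$. Here, $0P=\{0\}$ even if $P$ is empty. From formulations of several polytopes, one obtains in polynomial time formulations of their intersection and of the convex hull of their union [2].

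We consider decision trees that query coordinates of $z\in\{0,1\}^\ell$, none of them twice on a path. A node is identified with its partial assignment $\pi\in\{0,1,*\}^\ell$, and $I(\pi):=\{i:\pi_i\ne*\}$. Each leaf is accepting or rejecting, and $z$ is *accepted* if it reaches an accepting leaf. A Boolean circuit *describes* the tree if, given a node, it returns the next coordinate to be queried or, at a leaf, the label. Circuits have fan-in at most two, and their size includes inputs and outputs. Note that a tree can be exponentially larger than its description.

**Theorem 1.** *Given a circuit describing a decision tree and a formulation of a polytope $P\subseteq[0,1]^\ell$, one can compute in polynomial time a formulation of a polytope $\Phi(P)\subseteq P$ with the following properties.*

*(a) Every accepted 0/1 point of $P$ lies in $\Phi(P)$.*

*(b) Let $\pi$ be a rejecting leaf. Let $g$ be an affine function with $g\ge0$ on $P$ and $g\ge1$ on $\{z\in P:z_i=1-\pi_i\}$ for every $i\in I(\pi)$. Then $g\ge2/3$ on $\Phi(P)$.*

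We first construct $\Phi(P)$ and then analyze it.

**Wires.** The walk of $z$ through the tree can be written as a sequence of polynomially many Boolean *wires* $u_1,\dots,u_T$ of two kinds. A *gate* is a fixed function of at most two earlier wires, called its predecessors. A *read wire* has the form $u_j=u_{j'}\wedge z_i$ with one predecessor $j'<j$.

To obtain this sequence, repeat the following $\ell$ times, starting at the root. Evaluate the describing circuit on the current node, compute for each $i$ a wire indicating whether $z_i$ is queried now, conjoin this wire with $z_i$, and update the node. Finally, compute the label. Then $u_T=1$ if and only if $z$ is accepted. Moreover, the predecessor of a read wire for $z_i$ equals $1$ only if the walk queries $z_i$.

If there are $T_0\ge4$ wires, put $\Delta:=\lceil\sqrt{\log_2T_0}\,\rceil$ and $h:=\lceil\log_\Delta T_0\rceil$. Add constant wires at the beginning so that $T=\Delta^h$. We identify the wires with the words of length $h$ over $\{0,\dots,\Delta-1\}$ in lexicographic order. Choose a prime $q$ with $24h^2\Delta^2\le q\le48h^2\Delta^2$. Since $h\le\Delta^2$, we have $q=\Delta^{O(1)}$ and thus

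$$q^{h+\Delta}=T_0^{O(1)}.\tag{5}$$

**Symbols.** A *seed* is a vector $\sigma=(r_0,\dots,r_{h-1},s_0,\dots,s_{h-1})\in\mathbb F_q^{2h}$. For words $v$ of length $h$, set $F_v:=u_v$. For words $v$ of length $t<h$ and digits $e$, define over $\mathbb F_q$, with $0^0=1$,

$$F_v:=\sum_{e=0}^{\Delta-1}r_t^{\,e}F_{ve}\quad(\text{if }t\ge1),\qquad G_{ve}:=\sum_{e'<e}s_t^{\,e'}F_{ve'}.\tag{6}$$

Thus, $F_v$ is a fingerprint of the wires below $v$, and $G_{ve}$ is a fingerprint of the earlier siblings of $ve$. The expression $F_v$ involves only $r_t,\dots,r_{h-1}$, and $G_{ve}$ involves only $s_t,r_{t+1},\dots,r_{h-1}$. A *symbol* is one of these expressions together with the values of the seed entries it involves. Different seeds may therefore share symbols. In particular, each wire is a single symbol.

**Windows and states.** For every word $v$ of length at most $h$ and every seed $\sigma$, the *window* $W(v,\sigma)$ contains the following symbols of that seed:

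- $F_{v'}$ and $G_{v'}$ for all nonempty prefixes $v'$ of $v$, including $v$ itself if it is nonempty;
- if $|v|<h$, the symbols $F_{ve}$ and $G_{ve}$ for all digits $e$;
- if $|v|=h$, the predecessors of wire $v$.

A *state* consists of a window $W(v,\sigma)$ and an assignment of field elements to its symbols, subject to three rules.

1. If $|v|<h$, the relations (6) for this word $v$ hold.
2. If $|v|=h$, then wire $v$ and its predecessors have values in $\{0,1\}$. A gate has the value prescribed by its predecessors. A read wire is $0$ if its predecessor is $0$.
3. The wire $u_T$ is not assigned the value $0$.

There are at most $2Tq^{2h}$ windows, each with at most $2h+2\Delta+2$ symbols. By (5), the set $\Omega$ of all states has polynomial size and can be listed in polynomial time.

A family $(\nu_\omega)_{\omega\in\Omega}$ of numbers or vectors is *coherent* if the following holds for any two windows and any assignment to their common symbols: the sum of $\nu_\omega$ over the states extending this assignment is the same in both windows. The sum over all states of a window then does not depend on the window. We call it the *total* $|\nu|$. Likewise, an event $E$ that depends only on symbols of one window has a *mass* $\nu(E)$, which can be computed in any window containing those symbols. Coherence is a system of polynomially many homogeneous linear equations.

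**The formulation.** Suppose that $\omega$ is a state of a window $W(j,\sigma)$, where $u_j=u_{j'}\wedge z_i$ is a read wire, and that $\omega(u_{j'})=1$. Then we set $P_\omega:=\{z\in P:z_i=\omega(u_j)\}$. For all other states, $P_\omega:=P$. We define $\Phi(P)$ as the set of all $z$ for which there are $\mu\in[0,1]^\Omega$, vectors $\xi_\omega\in\mathbb R^\ell$, and a *symmetric* matrix $Y\in[0,1]^{\Omega\times\Omega}$ such that

$$\mu\text{ is coherent with total }1,\tag{7a}$$

$$(\xi_\omega)_\omega\text{ is coherent with total }z,\text{ and }\xi_\omega\in\mu_\omega P_\omega\text{ for all }\omega,\tag{7b}$$

$$\text{column }\omega\text{ of }Y\text{ is coherent with total }\mu_\omega\text{ for all }\omega,\tag{7c}$$

$$Y_{\omega\omega'}=0\text{ if }\omega,\omega'\text{ assign different values to a common symbol.}\tag{7d}$$

For the analysis, fix a rejecting leaf $\pi$ and a 0/1 point that reaches it. This point determines *reference values* $\bar u_j$ of the wires, with $\bar u_T=0$, and hence reference values of all symbols. A symbol *agrees* in a state if it has its reference value there, and it *differs* otherwise.

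Let $R(v,\sigma)$ be the event that $F_{v'}$ differs and $G_{v'}$ agrees for every nonempty prefix $v'$ of $v$. Informally, a search for the first differing wire arrives at $v$. For each wire $j$, define $\chi_j\in\mathbb R^\Omega_{\ge0}$ to be $q^{-2h}$ on those states of the windows $W(j,\sigma)$ in which $R(j,\sigma)$ holds, and $0$ elsewhere. For coherent $\nu$ and a uniformly random seed, we then have

$$\chi_j^\top\nu=\mathbb E_\sigma\,\nu(R(j,\sigma)).$$

The next lemma shows that the search behaves as intended, although $\nu$ need not come from a distribution over computations.

**Lemma 1.** *Let $\nu\in\mathbb R^\Omega_{\ge0}$ be coherent and let $\eta:=1/12$.*

*(a) We have $\sum_{j=1}^T\chi_j^\top\nu\le(1+\eta)|\nu|$.*

*(b) If $\nu(u_{j^*}\text{ agrees})=0$ for a wire $j^*$, then $\sum_{j\le j^*}\chi_j^\top\nu\ge(1-\eta)|\nu|$.*

*Proof.* Consider a state of $W(v,\sigma)$ with $|v|=t<h$ in which $R(v,\sigma)$ holds. Call a digit $e$ *active* if $F_{ve}$ differs. The event $R(ve,\sigma)$ holds if and only if $e$ is active and $G_{ve}$ agrees. By (6), this is always the case for the smallest active digit. Note that $R(ve,\sigma)$ depends only on symbols common to $W(v,\sigma)$ and $W(ve,\sigma)$.

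(a) Put $m_t:=\mathbb E_\sigma\sum_{|v|=t}\nu(R(v,\sigma))$, so that $m_0=|\nu|$. Fix $v$ with $|v|=t<h$ and all seed entries except $s_t$. The symbols that define $R(v,\sigma)$ and the symbols $F_{ve}$ do not involve $s_t$. By coherence, the mass of any assignment to them does not depend on $s_t$.

Fix such an assignment. If $e$ is active but not the smallest active digit, then $G_{ve}$ agrees only if $s_t$ is a root of a nonzero polynomial of degree less than $\Delta$. On average over $s_t$, at most $1+\Delta^2/q$ of the events $R(ve,\sigma)$ therefore hold, and none holds unless $R(v,\sigma)$ does. This gives $m_{t+1}\le(1+\Delta^2/q)m_t$ and hence $m_h\le\exp(1/24)|\nu|\le(1+\eta)|\nu|$.

(b) Let $v_t$ be the prefix of $j^*$ of length $t$. For $1\le t\le h$, put $\epsilon_t:=\mathbb E_\sigma\,\nu(F_{v_t}\text{ agrees})$. By assumption, $\epsilon_h=0$. For $t<h$, the symbols $F_{v_te}$ do not involve $r_t$. Given an assignment to them in which $F_{v_{t+1}}$ differs, $F_{v_t}$ agrees for fewer than $\Delta$ values of $r_t$. Averaging as in (a) yields $\epsilon_t\le\epsilon_{t+1}+\Delta|\nu|/q$, so $\epsilon_t\le h\Delta|\nu|/q$ for all $t$.

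Now put $m'_t:=\mathbb E_\sigma\sum_{|v|=t,\,v\le v_t}\nu(R(v,\sigma))$, so that $m'_0=|\nu|$. If $v<v_t$ and $R(v,\sigma)$ holds, then $F_v$ differs, so some digit is active. For the smallest active digit $e$, the event $R(ve,\sigma)$ holds and $ve<v_{t+1}$. For $v=v_t$, the same is true with $ve\le v_{t+1}$ unless $F_{v_{t+1}}$ agrees. Consequently, $m'_{t+1}\ge m'_t-\epsilon_{t+1}$, and

$$m'_h\ge(1-h^2\Delta/q)|\nu|\ge(1-\eta)|\nu|.\qquad\square$$

A constant error per wire would be useless, since there are $T$ wires. We avoid adding up such errors by comparing two searches. If one search stops at a wire with a differing predecessor, a second search usually stops earlier. On the other hand, a second search rarely stops later than the first. By symmetry, it also rarely stops earlier.

*Proof of Theorem 1.* System (7) can be written down in polynomial time. Summing (7b) over one window shows $\Phi(P)\subseteq P$. For an accepted 0/1 point $z\in P$, let $\mu$ be the indicator vector of the states arising from the computation on $z$. Then $\mu$, $\xi_\omega:=\mu_\omega z$, and $Y:=\mu\mu^\top$ satisfy (7). This proves (a).

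For (b), take any solution of (7) and the reference values fixed above. Split

$$\chi_j=\chi_j^0+\sum_{j'\text{ predecessor of }j}\chi_{j,j'}.$$

Here, $\chi_j^0$ is the restriction of $\chi_j$ to the states in which all predecessors agree, and $\chi_{j,j'}$ is its restriction to those in which $j'$ is the smallest differing predecessor. Put

$$m:=\sum_j\chi_j^\top\mu,\qquad\rho:=\sum_j(\chi_j^0)^\top\mu,\qquad Z:=\sum_{k<j}\chi_k^\top Y\chi_j.$$

By Rule 3, Lemma 1(b) applies to $\mu$ with $j^*=T$. Hence $m\ge1-\eta$.

By (7c), the vector $Y\chi_{j,j'}$ is nonnegative and coherent with total $\chi_{j,j'}^\top\mu$. By (7d), it vanishes on all states in which $u_{j'}$ agrees. Since $j'<j$, Lemma 1(b) gives

$$\sum_{k<j}\chi_k^\top Y\chi_{j,j'}\ge(1-\eta)\,\chi_{j,j'}^\top\mu.$$

Summing over $j$ and $j'$, we obtain $Z\ge(1-\eta)(m-\rho)$.

Similarly, $Y\chi_k$ is coherent with total $\chi_k^\top\mu$ and vanishes on all states in which $u_k$ agrees. Subtracting Lemma 1(b) from Lemma 1(a) gives

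$$\sum_{j>k}\chi_j^\top Y\chi_k\le2\eta\,\chi_k^\top\mu.$$

As $Y$ is symmetric, summing over $k$ yields $Z\le2\eta m$. The two bounds on $Z$ imply $(1-\eta)\rho\ge(1-3\eta)m$, and so

$$\rho\ge1-3\eta.\tag{8}$$

Consider a state $\omega$ in the support of $\chi_j^0$. Wire $j$ differs there while all its predecessors agree. By Rule 2, it is a read wire $u_j=u_{j'}\wedge z_i$ with $\omega(u_{j'})=\bar u_{j'}=1$. Hence $i\in I(\pi)$ and $\bar u_j=\pi_i$. It follows that $P_\omega=\{z\in P:z_i=1-\pi_i\}$, so $g\ge1$ on $P_\omega$.

Finally, write $g(z)=g_0+\hat g^\top z$ and put $\nu_\omega:=g_0\mu_\omega+\hat g^\top\xi_\omega$. By (7a) and (7b), $\nu$ is nonnegative and coherent with total $g(z)$. Moreover, $\nu_\omega\ge\mu_\omega$ on the support of every $\chi_j^0$. Lemma 1(a) and (8) give

$$(1+\eta)\,g(z)\ge\sum_j\chi_j^\top\nu\ge\rho\ge1-3\eta.$$

Thus $g(z)\ge9/13>2/3$. $\square$

## 3. From Approximate to Exact Cuts

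Theorem 1 loses a factor of $2/3$. This loss is harmless on a set of points that satisfy the desired inequality with a factor of two to spare. We therefore split the 0/1 points into classes and use hashing to separate off the few cases without such a reserve.

**Observation 1.** *Any set of at most $R\ge1$ integers in $[0,4^\ell)$ has pairwise distinct residues modulo one of the first $\ell R^2$ primes.*

Indeed, the product of the positive pairwise differences is less than $2^{\ell R^2}$, so it has fewer than $\ell R^2$ prime divisors. The primes in question are bounded by a polynomial in $\ell$ and $R$.

**Theorem 2.** *Given a circuit describing a decision tree, one can compute in polynomial time a formulation of a polytope $Q\subseteq[0,1]^\ell$ that contains all accepted points and satisfies $\operatorname{dist}_\pi(z)\ge1$ for every rejecting leaf $\pi$.*

*Proof.* Read each leaf as an integer in base three. For $z\in[0,1]^\ell$, let $z^{(j)}$ be the point obtained by replacing $z_j$ with $1-z_j$.

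Let $p$ range over the first $\ell^3$ primes, $r$ over the residues modulo $p$, $i$ over $\{1,\dots,\ell\}$, and $e$ over $\{0,1\}$. Let $L_{p,r,i,e}$ be the set of rejecting leaves $\pi$ with residue $r$ and $\pi_i\ne1-e$. Relabel the tree so that it rejects exactly these leaves. The relabeled tree is again described by a circuit of polynomial size. With its operator $\Phi$ from Theorem 1, define

$$P_{p,r,i,e}:=\{z\in[0,1]^\ell:z_i=e,\ z^{(j)}\in\Phi([0,1]^\ell)\text{ for all }j\},\qquad Q_{p,r,i,e}:=\Phi(P_{p,r,i,e}).$$

Then set

$$Q:=\operatorname{conv}\bigcup_p\ \bigcap_r\ \operatorname{conv}\bigcup_{i,e}Q_{p,r,i,e}.$$

All index ranges are polynomial and the operations are nested to constant depth. Hence a formulation of $Q$ can be computed in polynomial time.

Let $z$ be accepted. By Observation 1, there is a prime $p$ for which distinct leaves reached by $z^{(1)},\dots,z^{(\ell)}$ have distinct residues. We claim that for every $r$ there is an $i$ such that none of these leaves lies in $L_{p,r,i,z_i}$. If none of them is rejecting with residue $r$, any $i$ will do. Otherwise, there is exactly one such leaf $\pi$, reached by some $z^{(i)}$. Since $z$ does not reach $\pi$, we have $\pi_i=1-z_i$, which proves the claim. The relabeled tree thus accepts $z$ and all $z^{(j)}$. Applying Theorem 1(a) twice gives $z\in Q_{p,r,i,z_i}$. As $r$ was arbitrary, $z\in Q$.

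Now let $\pi$ be a rejecting leaf. For each $p$, let $r$ be its residue. It suffices to prove the cut on $Q_{p,r,i,e}$ for all $i$ and $e$. If $\pi_i=1-e$, it follows from $z_i=e$. Otherwise, $\pi\in L_{p,r,i,e}$, and Theorem 1(b) gives $\operatorname{dist}_\pi\ge2/3$ on $\Phi([0,1]^\ell)$. For $j\in I(\pi)$, every $z\in P_{p,r,i,e}$ with $z_j=1-\pi_j$ therefore satisfies

$$\operatorname{dist}_\pi(z)=1+\operatorname{dist}_\pi(z^{(j)})\ge5/3.$$

Applying Theorem 1(b) to $g=\tfrac35\operatorname{dist}_\pi$ shows that $\operatorname{dist}_\pi\ge10/9$ on $Q_{p,r,i,e}$. $\square$

The next result allows inequalities with arbitrary real coefficients. We include an objective variable $\theta$ because Section 4 needs it. The statement for plain 0/1 sets is the case $\kappa=0$.

**Theorem 3.** *Let a circuit of size $N$ decide membership in $S\subseteq\{0,1\}^\ell$ and compute the digits $\beta_k(z)\in\{0,1\}$ of a function $\beta(z)=\sum_{k=1}^\kappa2^{-k}\beta_k(z)$. For every integer $K\ge1$, one can compute in time $(NK)^{O(1)}$ a formulation of a polytope $Q\subseteq[0,1]^{\ell+1}$ with the following properties.*

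*(a) The polytope $Q$ contains $X:=\{(z,\beta(z)):z\in S\}$.*

*(b) Let $\alpha$ be an affine function that is positive on at most $K$ points of $\{0,1\}^\ell$, and let $\gamma\ge0$. If $\alpha(z)\le\gamma\theta$ is valid for $X$, then it is valid for $Q$.*

*Proof.* Consider the tree that queries all coordinates in order. Let $\Phi_0$ be the operator of Theorem 1 when this tree accepts $S$. For $k\ge1$, let $\Phi_k$ be the operator when it accepts the points with $\beta_k(z)=0$.

Put $R:=(\ell+1)K^2$. Let $p$ range over the first $\ell R^2$ primes and $r$ over the residues modulo $p$, and define

$$P_{p,r}:=\operatorname{conv}\Big\{z\in\{0,1\}^\ell:\sum_i2^{i-1}z_i\equiv r\pmod p\Big\}.$$

These 0/1 points correspond to the source-sink paths in a layered digraph whose nodes record the partial sum modulo $p$. The unit flow polytope of this digraph gives a formulation of $P_{p,r}$ with $O(\ell p)$ variables and constraints.

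Let $Q_{p,r}$ consist of all $(z,\theta)$ for which there are $w_1,\dots,w_\kappa$ with

$$z\in\Phi_0(P_{p,r}),\qquad\theta=\sum_k2^{-k}w_k,\qquad(z,w_k)\in\operatorname{conv}\big((\Phi_k(P_{p,r})\times\{0\})\cup(P_{p,r}\times\{1\})\big)\ \text{ for all }k.$$

Set $Q:=\bigcap_p\operatorname{conv}\bigcup_rQ_{p,r}$. The time bound is clear, and (a) follows by taking $w_k=\beta_k(z)$.

For (b), we may assume that $\alpha$ is positive somewhere on the cube, since $\theta\ge0$. Scale the inequality so that the maximum of $\alpha$ on the cube is $1$, attained at a vertex $\bar z$. The inequality then reads $g(z)+\gamma\theta\ge1$, where

$$g(z):=1-\alpha(z)=\sum_ig_i|z_i-\bar z_i|\quad\text{on }[0,1]^\ell,\qquad g_i\ge0.$$

We first show that at most $R$ vertices of the cube satisfy $g<2$. Identify a vertex with the set of coordinates in which it differs from $\bar z$, and view the $g_i$ as weights. At most $K$ sets have weight less than $1$. Given a set of weight in $[1,2)$, list its elements in order and stop when the accumulated weight reaches $1$. This splits it into a set of weight less than $1$, one element, and a remainder of weight less than $1$. There are thus at most $K+\ell K^2\le R$ sets of weight less than $2$.

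By Observation 1, there is a prime $p$ such that each $P_{p,r}$ has at most one vertex with $g<2$. It suffices to prove the inequality on $Q_{p,r}$ for this $p$ and every $r$. This is immediate if $g\ge1$ on $P_{p,r}$. Otherwise, one vertex $z^*$ has $g^*:=g(z^*)\in[0,1)$ and all other vertices have $g\ge2$. Put

$$\tau(z):=\frac{g(z)-g^*}{2-g^*}.$$

This function is nonnegative on $P_{p,r}$. It is at least $1$ on each set $\{z\in P_{p,r}:z_i=1-z_i^*\}$, because such a set is a face that does not contain $z^*$. Hence Theorem 1(b) applies to $\tau$ whenever the leaf $z^*$ is rejecting.

Let $(z,\theta)\in Q_{p,r}$ and abbreviate $\tau=\tau(z)$. If $z^*\notin S$, then $\tau\ge2/3$ and so $g(z)\ge4/3$.

If $z^*\in S$, validity for $X$ gives $\gamma\beta(z^*)\ge1-g^*$. For each $k$ with $\beta_k(z^*)=1$, Theorem 1(b) for $\Phi_k$ yields $\tau\ge\frac23(1-w_k)$. In particular, $w_k\ge\max\{0,1-2\tau\}$. Therefore $\gamma\theta\ge(1-g^*)(1-2\tau)$, and

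$$g(z)+\gamma\theta\ge g^*+\tau(2-g^*)+(1-g^*)(1-2\tau)=1+\tau g^*\ge1.\qquad\square$$

The *notch* of a nonempty set $S\subseteq\{0,1\}^\ell$ is the smallest $\nu$ such that every $\nu$-dimensional face of the cube meets $S$. Fiorini, Huynh, and Weltge [8, Section 5.5] ask which sets of constant notch have compact extended formulations, and they show that small formulas are sufficient. For formulations of polynomial encoding length, we obtain a characterization.

**Corollary 1.** *If $S$ has notch $\nu$ and is decided by a circuit of size $N$, then $\operatorname{conv}(S)$ has a formulation of encoding length $N^{O(1)}(\ell+1)^{O(\nu)}$. Hence a family of sets of bounded notch has convex hull formulations of polynomial encoding length if and only if it has circuits of polynomial size.*

*Proof.* Write a valid inequality that cuts the cube as $\sum_ig_i|z_i-\bar z_i|\ge1$ with $g_i\ge0$. If a vertex violates it, then so does the whole face spanned by this vertex and $\bar z$. This face has dimension less than $\nu$. At most $K=(\ell+1)^\nu$ vertices are therefore cut off, and Theorem 3 with $\kappa=0$ yields $\operatorname{conv}(S)$. Conversely, a formulation reduces membership in $S$ to LP feasibility, which has circuits of polynomial size. $\square$

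We can also take $\varepsilon=1$ in the relation between circuit size and nonnegative rank studied in [15], at a polynomial cost.

**Corollary 2.** *If $S$ is decided by a circuit of size $N$, then the matrix $(\|z-\bar z\|_1-1)_{z\in S,\ \bar z\in\{0,1\}^\ell\setminus S}$ has nonnegative rank $N^{O(1)}$.*

*Proof.* Apply Theorem 3 with $K=1$ and $\kappa=0$. By LP duality, each no-good cut is a nonnegative combination of the inequalities of the formulation and of $1\ge0$. Evaluating their slacks at one lift of each $z\in S$ gives a nonnegative factorization, as in [24]. $\square$

Finally, the dependence on $K$ in Theorem 3 cannot be made polylogarithmic. For $K=2^\ell$ the theorem yields the convex hull, and there are independent set polytopes in dimension $\ell$ that need $2^{\Omega(\ell/\log\ell)}$ inequalities in any extended formulation [12].

## 4. A Compact Reformulation of the Bilevel Problem

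We return to Problem (1) and work under the following assumption.

**Assumption 1.** *The high-point relaxation $H$ is nonempty and bounded.*

By linear optimization, we compute $U_i:=\max_H(Cx+Dy-b)_i$. We also shift and positively scale the leader's objective to an affine function $\psi$ with $\min_H\psi=0$ and $\max_H\psi<1$.

For $\pi\in\{0,1,*\}^\ell$, the node bound of complementarity branching is

$$\beta(\pi):=\min\left\{\psi(x,y):\begin{array}{l}(x,y)\in H,\quad(Cx+Dy-b)_i=0\text{ if }\pi_i=1,\\ D^\top\lambda=f,\quad\lambda\ge0,\quad\lambda_i=0\text{ if }\pi_i=0\end{array}\right\},\tag{9}$$

with $\beta(\pi)=\infty$ if this LP is infeasible. For finite values, let $\tilde\beta(\pi):=2^{-\kappa}\lfloor2^\kappa\beta(\pi)\rfloor$.

A *branching rule* is a fixed deterministic polynomial-time algorithm that, given the instance and a node with a free coordinate, selects such a coordinate. For instance, it may solve (9) and pick a most violated complementarity condition. Its *tree* is obtained by branching down to depth $\ell$ without pruning. Every branch-and-bound run with this rule explores a part of that tree.

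**Theorem 4.** *Suppose that Assumption 1 holds, and fix a branching rule. Given integers $K,\kappa\ge1$, one can construct, in time polynomial in $K$, $\kappa$, and the encoding length of (1), a mixed-integer linear problem with objective $\psi(x,y)$ whose only integer variables are $z\in\{0,1\}^\ell$. Its feasible set projects onto the bilevel feasible set of (1). Moreover, every point of its LP relaxation satisfies*

*(a) $\operatorname{dist}_\pi(z)\ge1$ for every node $\pi$ of the tree with $\beta(\pi)=\infty$;*

*(b) $\psi(x,y)\ge\tilde\beta(\pi)(1-\operatorname{dist}_\pi(z))$ for every other node $\pi$ of the tree;*

*(c) $\alpha(z)\le\gamma\psi(x,y)$ for every $\gamma\ge0$ and every affine $\alpha$ that is positive on at most $K$ patterns and satisfies $\alpha(\bar z)\le\gamma\tilde\beta(\bar z)$ for all patterns $\bar z$ with $\beta(\bar z)<\infty$.*

*Proof.* For $t=0,\dots,\ell$, cut the tree at depth $t$ and consider $\kappa+1$ labelings of its leaves. Labeling $0$ rejects the leaves with $\beta(\pi)=\infty$. Labeling $k\ge1$ rejects those for which $\beta(\pi)$ is finite and the $k$th binary digit of $\tilde\beta(\pi)$ is $1$. Both the branching rule and (9) can be evaluated in polynomial time, so describing circuits can be built in polynomial time. Let $Q_{t,k}$ be the polytopes given by Theorem 2. Let $Q$ be the polytope given by Theorem 3 for $S=\{z\in\{0,1\}^\ell:\beta(z)<\infty\}$ and the function $\tilde\beta$, extended by zero outside $S$.

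We minimize $\psi(x,y)$ subject to $z\in\{0,1\}^\ell$ and

$$(x,y)\in H,\qquad(Cx+Dy-b)_i\le U_i(1-z_i)\quad\text{for all }i,\tag{10a}$$

$$z\in Q_{t,0},\qquad\psi(x,y)\ge\sum_{k=1}^\kappa2^{-k}w_{t,k}\quad\text{for all }t,\tag{10b}$$

$$(z,w_{t,k})\in\operatorname{conv}\big((Q_{t,k}\times\{0\})\cup([0,1]^\ell\times\{1\})\big)\quad\text{for all }t\text{ and }k\ge1,\tag{10c}$$

$$(z,\theta)\in Q,\qquad\psi(x,y)\ge\theta.\tag{10d}$$

Property (a) follows from $z\in Q_{t,0}$, and (c) follows from (10d). For (b), let $\pi$ have depth $t$. If the $k$th digit of $\tilde\beta(\pi)$ is $1$, then $w_{t,k}\ge1-\operatorname{dist}_\pi(z)$ holds on both parts of the union in (10c), and hence on their convex hull. For all other $k$, we have $w_{t,k}\ge0$. Substituting into (10b) proves (b).

Let $(x,y)$ be bilevel feasible, and choose $\lambda$ and $z$ as in (2). Every node $\pi$ on the path of $z$ satisfies $\beta(\pi)\le\psi(x,y)$. Let the $w_{t,k}$ be the digits of the rounded bounds along this path, and put $\theta=\tilde\beta(z)$. Then (10) holds.

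Conversely, let (10) hold with $z$ binary. By (a), applied to the leaf $z$, we have $\beta(z)<\infty$. Thus there is a dual feasible $\lambda$ with $\lambda_i=0$ whenever $z_i=0$. Together with (10a), this gives (2), so $(x,y)$ is bilevel feasible. $\square$

Model (10) contains neither the dual variables nor any bound on them, which explains why it does not conflict with the hardness result of [18]. Apart from the data in (10a), the function $\psi$, and the weights $2^{-k}$, all coefficients in our constructions are $0$ or $\pm1$.

**Corollary 3.** *In the setting of Theorem 4, consider a point of the LP relaxation of (10).*

*(a) If $z_i=\pi_i$ for all $i\in I(\pi)$, where $\pi$ is a node of the tree, then $\psi(x,y)\ge\beta(\pi)$.*

*(b) If $\delta:=\|z-\bar z\|_1<1$ for a pattern $\bar z$, then solving (9) for $\bar z$ yields a bilevel feasible point of value at most $\psi(x,y)/(1-\delta)+2^{-\kappa}$.*

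*Proof.* In case (a), Theorem 4(a) shows that $\beta(\pi)$ is finite. Hence the dual constraints of (9) are solvable, and $(x,y)$ satisfies the primal ones by (10a). For (b), apply Theorem 4(a) and (b) to the leaf $\bar z$. $\square$

Branching on (10) with the given rule thus yields bounds at least as strong as those of complementarity branching. Moreover, every integrality tolerance below $1/\ell$ leads to a feasible pattern, provided that the linear constraints hold exactly. The classical model lacks this property even if the best dual constants are known.

**Example 1.** Let $0<\varepsilon<1$. The leader minimizes $1-y_2$ subject to $-1\le x\le1$ and $y_1,y_2\le1$. The follower solves

$$\min_y\{y_1+\varepsilon y_2:y_1\ge0,\ y_2\ge0,\ y_1-y_2\ge x\}.$$

The unique response is $y=(\max\{0,x\},0)$, so every $x$ is optimal with value $1$. The multipliers are $(1,\varepsilon,0)$ for $x<0$ and $(0,1+\varepsilon,1)$ for $x>0$. Any constants that preserve all optimal solutions therefore satisfy $M_1\ge1$ and $M_2\ge1+\varepsilon$. With the $U_i$ defined above, the LP relaxation of the model based on (3) contains the point

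$$x=-1,\qquad y=(0,1-\varepsilon),\qquad\lambda=(1,\varepsilon,0),\qquad z=(1,\varepsilon,0).$$

It has value $\varepsilon$, and $z$ is at distance $\varepsilon$ from the infeasible pattern $(1,0,0)$. This distance can be exponentially small in the encoding length. In the relaxation of (10), the distance to every infeasible pattern is at least $1$.

## 5. Conclusion

The hardness of validating a big-$M$ suggests that a general-purpose model for bilevel optimization must either accept weak logical constraints or be exponentially large. We have shown that this choice can be avoided for rational LP-LP problems with a nonempty and bounded high-point relaxation. A model with the usual binary variables can be built in polynomial time so that its LP relaxation satisfies the no-good cuts and the rounded optimality cuts of a whole branching tree. Theorems 2 and 3 only use that feasibility and bounds are computed by small circuits. They therefore apply equally to other models with indicator constraints and polynomially solvable subproblems.

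The results concern what is possible in polynomial size, and the degree of our polynomials rules out direct computational use. They also cover only the nodes of a tree whose branching rule does not depend on the search history. We do not obtain the combinatorial Benders cuts [6] of all minimal infeasible subsystems. It remains open how small the degree can be made, and whether Theorem 3 extends to inequalities whose violating 0/1 points lie in at most $K$ leaves of a succinctly described tree.
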